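# D-Optimality of Leverage Score Sampling Characterizes Gaussian Autoregressive Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensor streams are often thinned before a model is fitted to them. Leverage score sampling (LSS), which keeps the covariates of largest Mahalanobis norm, is known to be D-optimal for every elliptical covariate law. In an autoregression, however, the covariates are lagged responses, and their law is determined by the noise. We ask which noise laws make LSS optimal. For a vector autoregression with at least two lags and independent elliptical noise, we show that LSS is D-optimal at every sampling rate if and only if the noise is Gaussian. Only a finite variance is assumed, and only purely seasonal models are excluded. In one dimension the result extends to arbitrary noise for almost all coefficients. For heavy-tailed noise we find the limiting efficiency at small rates. For almost every autoregression with $p$ covariates, the worst-case efficiency of relaxed-LSS at rate $q$ has exact order $q^{1-1/p}$. Finally, we give an online sampler that attains the D-optimal design on every stationary ergodic stream with a covariate density and finite variance.

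**Keywords:** Streaming data, sampling design, vector autoregression, D-optimality, characterization of the normal law.

## 1. Introduction

Power grids, seismic arrays and other sensor networks can produce multivariate time series faster than a small device can analyze them. One response is to update the fitted model at only a fraction $q$ of the time points. *Leverage score sampling* (LSS) does so when the score $\ell_t=x_t'\Sigma^{-1}x_t$ exceeds a threshold, where $x_t$ is the covariate vector and $\Sigma$ is its covariance matrix.

Xie et al. (2019) showed that LSS dominates Bernoulli sampling for Gaussian vector autoregressions. Xie, Bai and Ma (2023) proved that it is D-optimal at every rate whenever $x_t$ is elliptical. They proved the same for *relaxed-LSS*, which adds a Bernoulli base rate, among samplers having that base rate. These results suggest that Gaussianity matters little. But the natural primitive of an autoregression is its noise, and even very mild noise can defeat LSS.

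**Example 1. An autoregression with uniform noise.** Let $y_t=y_{t-1}-\frac14y_{t-2}+e_t$, with $e_t$ i.i.d. uniform on $[-1,1]$, and let $x_t=(y_{t-1},y_{t-2})'$. As $q\to0$, the covariates selected by LSS concentrate at the two points $\pm(2,4)'$. The information matrix per selected unit becomes singular, while under Bernoulli sampling it does not depend on $q$. The D-efficiency of LSS relative to Bernoulli sampling therefore tends to zero. The calculation is in Section S.6.

The general form of a D-optimal sampler is known from the theory of bounded designs (Wynn, 1982; Sahm and Schwabe, 2001). It keeps the exterior of an ellipsoid defined by a fixed-point equation. Glemser and Schwabe (2023), like Xie, Bai and Ma (2023), solve that equation for elliptical laws. Pronzato (2006) and Pronzato and Wang (2021) approximate its solution online for i.i.d. covariates. Other work on leverage in time series concerns the approximation of least squares (Eshragh et al., 2022) or inference from one selected block (Xie et al., 2025). We know of no earlier result identifying the autoregressions for which the Mahalanobis ellipsoid is the right one.

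The objective of this paper is to identify them and to measure the loss in the other cases. Optimality at every rate constrains only the second moments of $x_t$ given $\ell_t$. This is much weaker than ellipticity: every vector with i.i.d. symmetric coordinates satisfies it. We show that in an autoregression it nevertheless forces Gaussian noise. The reason is that the leverage of a shock can only decrease as the shock moves through the lags. A threshold thus keeps the beginning of the impulse response and discards its end.

The closest probabilistic results characterize Gaussian linear processes through time reversibility (Weiss, 1975) or linear prediction (Rosenblatt, 1995). They start from different hypotheses and do not give this conclusion. Our plan of first proving that all moments exist and then identifying them is classical (Kagan, Linnik and Rao, 1973).

Section 2 states the model. Section 3 contains the characterization, and Section 4 the efficiency at small rates. Section 5 gives a sampler that needs no assumption on the shape of the covariate law. Section 6 concludes. All proofs are in the Supplementary Material that follows.

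## 2. Model Assumptions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\preceq$ for the Loewner order. All means are taken to be zero.

The linear system of Xie, Bai and Ma (2023) is
$$
y_t=B'x_t+e_t,\qquad E[e_t\mid\mathcal F_t]=0,\qquad E[e_te_t'\mid\mathcal F_t]=\Omega\succ0, \tag{1}
$$
where $y_t\in\mathbb R^K$, $x_t\in\mathbb R^p$ and $\mathcal F_t=\sigma(x_s,e_{s-1}:s\le t)$. The conditional covariance is imposed here at the current time, as their formula for the precision matrix requires. The pair $(x_t,e_t)$ is jointly stationary and ergodic with finite variance, and $x_t$ has a density.

We do not assume that $x_t$ is elliptical. Once two lags are present, that assumption is stronger than it looks.

**Theorem 2.1.** *In model (1), suppose that $x_t$ contains $y_{t-1}$ and $y_{t-2}$ as subvectors. If $x_t$ is elliptical, then it is Gaussian.*

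This is a time series relative of Kelker's (1970) characterization of the normal law by constant conditional variance. It allows exogenous variables and gaps among the lags. In particular, it covers the model with lags 1, 2 and 24 that Xie, Bai and Ma fit to electricity loads. Since ellipticity is only sufficient for optimality, the theorem leaves open whether LSS is optimal for other noise laws.

To answer that question we consider the causal stationary solution of
$$
y_t=\sum_{i=1}^d\Phi_iy_{t-i}+e_t,\qquad x_t=(y_{t-1}',\dots,y_{t-d}')',\qquad p=Kd. \tag{2}
$$
Here $\det(I-\sum_i\Phi_iw^i)\ne0$ for $|w|\le1$, and the $e_t$ are i.i.d. with a density and finite variance. We assume
$$
d\ge2\quad\text{and}\quad(\Phi_1,\dots,\Phi_{d-1})\ne0. \tag{3}
$$
For $d\ge 2$ this excludes only the purely seasonal model $y_t=\Phi_dy_{t-d}+e_t$. The last coefficient $\Phi_d$ may vanish.

Replacing $y_t$ by $\Omega^{-1/2}y_t$ changes neither leverage scores nor efficiencies, so in (2) we take $\Omega=I$. Write $y_t=\sum_{j\ge0}\Psi_je_{t-j}$, with $\Psi_0=I$ and $\Psi_j=0$ for $j<0$. Put $X_j=(\Psi_j',\dots,\Psi_{j-d+1}')'$ and $A_j=\Sigma^{-1/2}X_j$. Then
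$$
z_t:=\Sigma^{-1/2}x_t=\sum_{j\ge0}A_je_{t-1-j},\qquad \sum_{j\ge0}A_jA_j'=I,\qquad \ell_t=|z_t|^2, \tag{4}
$$
and $\|A_j\|$ decays geometrically. Throughout, $\theta$ is uniform on the unit sphere of $\mathbb R^K$.

## 3. Optimality of Leverage Score Sampling

### 3.1. Samplers and Their Efficiency

A sampler selects $(y_t;x_t)$ with probability $s(x_t)$. Fix $c\in[0,1)$. For a rate $q\in(0,1)$, put
$$
q_0=cq,\qquad \tilde q=\frac{q-q_0}{1-q_0}.
$$
Call $s$ *admissible* if $q_0\le s\le1$ and $E\,s(x_t)=q$. Least squares on the selected units has asymptotic precision, per selected unit,
$$
P(s)=\Omega^{-1}\otimes q^{-1}\Gamma(s),\qquad \Gamma(s)=E[s(x_t)x_tx_t']
$$
(Xie, Bai and Ma, 2023). An admissible $s$ is *D-optimal* if it maximizes $\det\Gamma(s)$.

For $H\succ0$ define
$$
s_H(x)=q_0+(1-q_0)1_{\{x'Hx>r\}},\qquad\text{where } \mathrm{pr}(x_t'Hx_t>r)=\tilde q .
$$
The choice $H=\Sigma^{-1}$ is LSS if $c=0$ and relaxed-LSS if $c>0$. We say LSS for both unless the distinction matters. The next lemma is the known equivalence theorem for bounded designs, adapted to a base rate.

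**Lemma 3.1.** *The function $s_H$ is the almost surely unique admissible maximizer of $\mathrm{tr}\{H\Gamma(s)\}$. There is an almost surely unique D-optimal $s^*$. An admissible $s$ is D-optimal if and only if $s=s_H$ almost surely for $H=\Gamma(s)^{-1}$.*

Write $\Gamma^*=\Gamma(s^*)$. The D-efficiency of LSS is
$$
\mathrm{eff}(q)=\{\det\Gamma(s_{\Sigma^{-1}})/\det\Gamma^*\}^{1/p}.
$$

### 3.2. The Leverage of a Shock

Put $G_j=A_j'A_j$. An isolated shock $v$ that entered the covariate $j$ steps ago has leverage $v'G_jv$. Define the quadratic form $Q$ by
$$
Q(z_t)=|y_{t-1}|^2-|y_{t-d}|^2 .
$$
Stationarity gives $EQ(z_t)=0$, so $Q$ has trace zero.

**Lemma 3.2.** *Under (2) and (3), $G_0\succeq G_1\succeq\cdots$ and $G_{d-1}\ne G_0$. For every $v\in\mathbb R^K$ and every nondecreasing $g:[0,\infty)\to[0,\infty)$,*
$$
\sum_{j\ge0}Q(A_jv)\,g(|A_jv|)\ \ge\ |v|^2\{g(|A_0v|)-g(|A_{d-1}v|)\}\ \ge\ 0. \tag{5}
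$$

Thus, along an impulse response, weighting by leverage favors the newest lag over the oldest. For Gaussian noise, the overlap between different shocks cancels this imbalance exactly. The next theorem shows that the cancellation is special to that case.

### 3.3. A Characterization of Gaussian Noise

**Theorem 3.3 (Characterization).** *Assume (2) and (3).*

*(a) Let $e_t$ be elliptical, in any dimension $K$. Then $\mathrm{eff}(q)=1$ for all $q\in(0,1)$ if and only if $e_t$ is Gaussian.*

*(b) Let $K=1$. Outside a Lebesgue-null set of coefficient vectors, which does not depend on the noise, the same equivalence holds for arbitrary noise.*

*(c) Let $K=1$, and let an intercept be fitted, so that $\Gamma(s)$ is replaced by $E[s(x_t)(1,x_t')'(1,x_t')]$. Then the equivalence holds for arbitrary noise and all coefficients satisfying (3).*

For $K=1$, elliptical means symmetric. Condition (3) cannot be dropped. If $y_t=\phi y_{t-d}+e_t$ with symmetric scalar noise, then $x_t$ has i.i.d. symmetric coordinates. Hence $\Gamma(s_{\Sigma^{-1}})\propto\Sigma$, and LSS is optimal at every rate by Lemma 3.1.

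For many common noise models the failure occurs at almost every rate.

**Corollary 3.4.** *Assume (2) and (3). Let $e_t=\xi_t^{1/2}\gamma_t$, where $\gamma_t$ is Gaussian and $\xi_t>0$ is nonconstant and independent of $\gamma_t$. Then $\{q:\mathrm{eff}(q)=1\}$ has no accumulation point in $(0,1)$.*

This includes Student $t$, Laplace and scale-contaminated normal noise.

## 4. Efficiency at Small Sampling Rates

### 4.1. Heavy-Tailed Noise

For $H\succ0$ and $\alpha>2$, write $|a|_H=(a'Ha)^{1/2}$ and
$$
\mu(H)=\sum_jE|A_j\theta|_H^\alpha,\qquad
W(H)=\sum_jE\big[|A_j\theta|_H^{\alpha-2}A_j\theta\theta'A_j'\big],\qquad
\mu_*=\min_{\det H=1}\mu(H).
$$
The minimizer $H_*$ defines the $L_\alpha$ position of Lewis (1978) for the impulse responses.

**Theorem 4.1.** *Assume (2) and (3). Let $e_t$ be elliptical, with $\mathrm{pr}(|e_t|>u)$ regularly varying of index $-\alpha<-2$. Then*
$$
\lim_{q\to0}\mathrm{eff}(q)=\frac{p\,\{\det W(I)\}^{1/p}}{\mu(I)^{1-2/\alpha}\,\mu_*^{2/\alpha}}<1. \tag{6}
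$$
*Thresholding $z_t'H_*z_t$ instead has efficiency tending to one.*

The formula in (6) holds for any series $\sum_jA_j\varepsilon_j$ with i.i.d. spherical $\varepsilon_j$ of this kind, geometrically decaying coefficients and $\sum_jA_jA_j'=I$. The proof shows that the limit is below one whenever $W(I)$ is not a multiple of $I$.

**Example 2. A persistent stream.** Let $K=1$, $d=2$ and $(\Phi_1,\Phi_2)=(\phi,0)$, with $0<\phi<1$. Up to an orthogonal map, $z_t=(e_{t-1},(1-\phi^2)^{1/2}y_{t-2})'$. With $\tau=(1-\phi^2)^{\alpha/2}/(1-\phi^\alpha)$, we have $W(I)=\mathrm{diag}(1,\tau)$ and $\mu_*=2\sqrt\tau$. The limit (6) equals
$$
\left(\frac{2\sqrt\tau}{1+\tau}\right)^{1-2/\alpha}.
$$
For $t_5$ noise this is about $0.97$ at $\phi=0.5$ and about $0.20$ at $\phi=0.99$. It tends to zero as $\phi\to1$.

**Example 3. A model with exogenous variables.** Xie, Bai and Ma (2023) simulate $y_t=\Phi y_{t-1}+\Theta v_{t-1}+e_t$ with $K$-dimensional $t_3$ variables. Take $(e_t)$ and $(v_t)$ to be independent i.i.d. sequences, and let $\Theta\neq0$. In $x_t=(y_{t-1}',v_{t-1}')'$, the standardized second block is a single spherical term. The standardized first block is a series $\sum_kC_k\varepsilon_k$ in other terms, with $\sum_kC_kC_k'=I$. The coefficient of $e_{t-1}$ is invertible but not orthogonal.

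The two diagonal blocks of $W(I)$ therefore have traces $\sum_kE|C_k\theta|^3<1$ and $1$. So in this setting LSS is not D-optimal at any sufficiently small rate.

### 4.2. Worst-Case Noise

Let $J=\min\{j:G_j\ne G_0\}$. By Lemma 3.2, $1\le J\le d-1$.

**Theorem 4.2.** *(a) For every covariate law in model (1), $\mathrm{eff}(q)\ge(cq)^{1-1/p}$.*

*(b) Fix coefficients satisfying (2) and (3). There is a constant $C$ such that, for each sufficiently small $q$, some bounded symmetric noise law with a density and covariance $I$ gives $\mathrm{eff}(q)\le Cq^{1-J/p}$. Moreover, $J=1$ for Lebesgue-almost all coefficients.*

For almost every fixed autoregression, the worst-case efficiency of relaxed-LSS thus has exact order $q^{1-1/p}$. Up to a constant, this is as bad as the worst case over all covariate laws.

## 5. Algorithm and Practical Implementation

Lemma 3.1 suggests measuring leverage against the *selected* sample. This idea is due to Pronzato (2006) and Pronzato and Wang (2021). The convergence theorem of the latter assumes i.i.d. covariates, fourth moments and regularity conditions on densities; for dependent data they suggest scrambling the stream in a buffer. The version below needs only the assumptions of (1). Its threshold is a virtual queue, a device from stochastic network optimization (Neely, 2010).

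**Algorithm 1. Sampling by leverage in the selected sample.**

*Initialization.* Fix $V_0\succ0$ and set $R_0=0$. Let $b_t$ be i.i.d. Bernoulli$(q_0)$ variables, independent of the stream.

*Online estimation.* When $(y_t;x_t)$ arrives:

1. Compute $h_t=x_t'V_{t-1}^{-1}x_t$ and $g_t=(\det V_{t-1})^{1/p}\{(1+h_t)^{1/p}-1\}$.
2. Set $a_t=1$ if $b_t=1$ or $g_t>R_{t-1}/\sqrt t$. Otherwise set $a_t=0$.
3. Set $V_t=V_{t-1}+a_tx_tx_t'$ and $R_t=\{R_{t-1}+(1-b_t)(a_t-\tilde q)\}^+$.
4. If $a_t=1$, update $\widehat B_t=V_t^{-1}\sum_{s\le t}a_sx_sy_s'$ by recursive least squares.

Recursive least squares already stores $V_t^{-1}$, and a selection multiplies the determinant by $1+h_t$. The score $h_t$ costs the same as $\ell_t$. No estimate of $\Sigma$ or of a quantile is needed.

**Theorem 5.1.** *In model (1), let $N=\sum_{t\le n}a_t$. Then $N/n\to q$ and $V_n/n\to\Gamma^*$ almost surely, and*
$$
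\sqrt N\,\mathrm{vec}(\widehat B_n-B)\ \xrightarrow{d}\ \mathcal N\big(0,P(s^*)^{-1}\big).
$$

## 6. Conclusion

Under (2) and (3), with elliptical noise, the D-optimality of LSS at all rates is equivalent to Gaussianity. Regularly varying tails cost a fixed fraction of the information at small rates, and worst-case noise costs a power of the rate. Measuring leverage against the selected sample removes the loss asymptotically.

The characterization does not cover models with one lag, lag sets with gaps, or nonelliptical vector noise. We also do not know whether the null set in Theorem 3.3(b) can be removed. Theorem 5.1 applies in all these cases, but we have not studied its finite-sample behavior.

## Supplementary Material: Proofs

From Section S.4 to the end of the proof of Theorem 4.2 we use the coordinates (4). There $z=\sum_jA_j\varepsilon_j$, where the $\varepsilon_j$ are independent copies of $e=e_t$. Also $\Gamma(s)=E[s\,zz']$, and LSS is $s_I$. Constants $C$ may change from line to line.

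### S.1. Proof of Theorem 2.1

Write $E\exp(iu'x_t)=\chi(u'\Sigma u)$. Finite variance makes $\chi$ twice differentiable on $(0,\infty)$. If $Y$ and $Z$ are uncorrelated linear forms in $x_t$ and $EY^2=1$, then $Ee^{i(aY+bZ)}=\chi(a^2+b^2EZ^2)$. Differentiating twice at $b=0$ gives
$$
E[Z^2e^{iaY}]=-2\chi'(a^2)\,EZ^2,\qquad a\ne0. \tag{7}
$$

Let $Y$ be the standardized first coordinate of $y_{t-1}$. Let $Z_1$ be the residual from the linear regression of $y_{t,1}$ on $Y$, and put $Z_0=Z_1-e_{t,1}$. The pair $(Y,Z_1)$ is linear in $x_{t+1}$, and $(Y,Z_0)$ is linear in $x_t$. Both pairs are uncorrelated, so (7) applies to both.

By (1), $E[Z_1^2\mid\mathcal F_t]=Z_0^2+\Omega_{11}$. Subtracting the two instances of (7) gives $\Omega_{11}\chi(a^2)=-2\Omega_{11}\chi'(a^2)$. Since $\chi(0+)=1$, we get $\chi(v)=e^{-v/2}$. ∎

### S.2. Proof of Lemma 3.1

For admissible $s$,
$$
\mathrm{tr}[H\{\Gamma(s_H)-\Gamma(s)\}]=E[(s_H-s)(x_t'Hx_t-r)]=E\big[|s_H-s|\,|x_t'Hx_t-r|\big].
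$$
This proves the first claim, because $x_t'Hx_t$ has no atoms.

The admissible set is convex and weak-* compact. On it, $\Gamma$ is weak-* continuous and positive definite. Hence a maximizer exists, and strict concavity of $\log\det$ makes $\Gamma^*$ unique. By concavity, $s$ is optimal exactly when it maximizes the linearization $s'\mapsto\mathrm{tr}\{\Gamma(s)^{-1}\Gamma(s')\}$. The first claim gives the rest. The same proof applies to the regressors $(1,x_t')'$. ∎

### S.3. Proof of Lemma 3.2

Let $F$ be the companion matrix, so that $x_{t+1}=Fx_t+X_0e_t$. Put $A=\Sigma^{-1/2}F\Sigma^{1/2}$. Then $A_j=A^jA_0$, and the Lyapunov equation for $\Sigma$ reads $AA'+A_0A_0'=I$. Therefore $\|A\|\le1$ and
$$
G_{j-1}-G_j=A_{j-1}'(I-A'A)A_{j-1}\succeq0 .
$$

Suppose that $G_{d-1}=G_0$. For $1\le j\le d-1$ the display gives $A'A_j=A_{j-1}$. Then $A_0A_0'A_j=A_j-AA'A_j=0$, so $A_0'A_j=0$. For $1\le i\le d-1$ and $j\ge i$ we also get
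$$
A_i'A_j=A_{i-1}'A_{j-1}=\dots=A_0'A_{j-i}.
$$
Thus the ranges of $A_0,\dots,A_{d-1}$ are mutually orthogonal, and the range of $A_d$ is orthogonal to those of $A_1,\dots,A_{d-1}$.

The first $d$ ranges span $\mathbb R^p$, because $(X_0,\dots,X_{d-1})$ is block triangular with identity diagonal. So the range of $X_d$ lies in that of $X_0$, which means $\Psi_1=\dots=\Psi_{d-1}=0$. The recursion $\Psi_j=\sum_i\Phi_i\Psi_{j-i}$ now gives $\Phi_1=\dots=\Phi_{d-1}=0$, contrary to (3).

Finally, $Q(A_jv)=|\Psi_jv|^2-|\Psi_{j-d+1}v|^2$. After a shift of index, the left side of (5) becomes
$$
\sum_{j\ge0}|\Psi_jv|^2\{g(|A_jv|)-g(|A_{j+d-1}v|)\}.
$$
All terms are nonnegative, and the term $j=0$ is the stated bound. ∎

In particular, taking $g(u)=u^\beta$ and using $G_{d-1}\neq G_0$,
$$
\sum_jE\big[Q(A_j\theta)|A_j\theta|^{\beta}\big]\ \ge\ E\big[|A_0\theta|^\beta-|A_{d-1}\theta|^\beta\big]>0,\qquad\beta>0. \tag{8}
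$$

### S.4. Proofs of Theorem 3.3 and Corollary 3.4

If $e$ is Gaussian, then $z$ is spherical and LSS is optimal by Lemma 3.1, with or without an intercept. Assume conversely that LSS is optimal at every rate.

**Step 1: isotropy given the leverage.** We show that
$$
E[(z'Sz)\,g(|z|)]=0 \tag{9}
$$
for every traceless symmetric $S$ and every bounded measurable $g$.

Let $\mathcal D$ be the set of Lebesgue density points of the set where the density of $z$ is positive. Then $\mathrm{pr}(z\in\mathcal D)=1$. By polar coordinates, for almost every $r$ under the law of $|z|^2$, the set $\mathcal D$ meets the sphere $|z|^2=r$ in positive surface measure. Fix such an $r>0$. Every neighborhood of a point of the intersection gives positive probability to both sides of the sphere.

Apply Lemma 3.1 at the rate for which $\tilde q=\mathrm{pr}(|z|^2>r)$. The events $\{|z|^2>r\}$ and $\{z'Hz>r^*\}$ agree almost surely, where $H=\Gamma(s_I)^{-1}$ and $r^*$ is its threshold. By continuity, $z'Hz=r^*$ at every point of the intersection. A polynomial that vanishes on a subset of positive measure of a sphere in $\mathbb R^p$, $p\ge 2$, vanishes on the whole sphere. Hence $H\propto I$, and
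$$
E[z'Sz;\ |z|^2>r]=0.
$$
This expectation is a continuous function of $\tilde q$, and we have shown that it vanishes for Lebesgue-almost every $\tilde q$. It therefore vanishes for every $r$, which proves (9).

In case (c) the polynomial is $(1,z')H(1,z')'-r^*$. Its vanishing on the sphere forces $H=\mathrm{diag}(\beta_0,\beta I)$. We obtain both (9) and
$$
E[z\,g(|z|)]=0. \tag{10}
$$

**Step 2: all moments are finite.** Suppose that $E|e|^k<\infty$ for an integer $k\ge2$. Put $f_R(z)=Q(z)\min(|z|,R)^{k-1}$. On the ball of radius $\rho$, this function has Lipschitz constant at most $C\rho^k$, uniformly in $R$, and $f_R(0)=0$. Treating $|v|\le|u|$ and $|u|\le|v|$ separately gives
$$
|f_R(u+v)-f_R(u)-f_R(v)|\le C(|u|^k|v|+|u||v|^k).
$$

Take $u=\sum_{i<j}A_i\varepsilon_i$ and $v=A_j\varepsilon_j$. They are independent, and $E|u|^k$ is bounded in $j$. The right side therefore has expectation at most $C\|A_j\|$. Sum over $j$, passing to the limit by means of the bound $|f_R(z)|\le CR^{k-1}|z|^2$. Since $Ef_R(z)=0$ by (9),
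$$
E\sum_jf_R(A_je)\le C\qquad\text{uniformly in }R.
$$
Now apply (5), let $R\to\infty$ and use Fatou's lemma:
$$
E\big[|e|^2(|A_0e|^{k-1}-|A_{d-1}e|^{k-1})\big]\le C.
$$
If $e$ is spherical or $K=1$, the left side equals $E|e|^{k+1}\cdot E[|A_0\theta|^{k-1}-|A_{d-1}\theta|^{k-1}]$. The second factor is positive by (8), so $E|e|^{k+1}<\infty$.

By induction all moments are finite. Consequently (9), and (10) in case (c), extend to $g$ of polynomial growth.

**Step 3: the first non-Gaussian moment cannot be even.** Suppose that $e$ is not Gaussian. Let $\gamma\sim\mathcal N(0,I_K)$ and $z^\circ\sim\mathcal N(0,I_p)$. The normal law is determined by its moments, so there is a least order $m\ge3$ at which some moment of $e$ differs from that of $\gamma$.

Let $f$ be a homogeneous polynomial of degree $m$, and expand $f(\sum_jA_j\varepsilon_j)$ multilinearly. The expansion converges absolutely in $L^1$. Every term involving two or more distinct indices has its Gaussian expectation. Hence
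$$
Ef(z)-Ef(z^\circ)=\sum_j\{Ef(A_je)-Ef(A_j\gamma)\}. \tag{11}
$$

If $m$ is even, take $f(z)=Q(z)|z|^{m-2}$. The left side of (11) is zero. The right side is
$$
(E|e|^m-E|\gamma|^m)\sum_jEf(A_j\theta),
$$
which is nonzero by the choice of $m$ and (8). This is a contradiction. For spherical $e$ all odd moments vanish, so $m$ must be even. This proves (a).

From now on $K=1$ and $m$ is odd, so the $A_j$ are vectors and $Ee^m\ne0$.

**Step 4: proof of (c).** Take $f(z)=(u'z)|z|^{m-1}$ with $u=(I-A')A_0$. By (10) and (11), $\sum_jf(A_j)=0$. On the other hand,
$$
\sum_{i\le j}u'A_i=|A_0|^2-A_0'A_{j+1}>0.
$$
The inequality holds because $|A_{j+1}|\le|A_0|$, while $A_{j+1}\ne A_0$ since $A$ has spectral radius below one. As $|A_j|\downarrow0$, summation by parts gives
$$
\sum_jf(A_j)=\sum_j(|A_j|^{m-1}-|A_{j+1}|^{m-1})(|A_0|^2-A_0'A_{j+1})>0,
$$
a contradiction.

**Step 5: proof of (b).** Let $\kappa_l$ be the cumulants of $e$. Then $\kappa_m\ne0$ and $\kappa_l=0$ for $3\le l<m$. Put $\Delta_l=\sum_j(A_j'\nabla)^l$. For a polynomial $f$, the moment–cumulant relation reads
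$$
Ef(z)=E\Big[\Big(\exp\Big\{\sum_{l\ge m}\frac{\kappa_l}{l!}\Delta_l\Big\}f\Big)(z^\circ)\Big]. \tag{12}
$$
Only finitely many terms are nonzero. If $f$ is even, operators of odd total order contribute nothing.

Suppose that $l$ is the least even number in $(m,2m)$ with $\kappa_l\ne0$. With $f=Q(z)|z|^{l-2}$, (9) and (12) give $\kappa_l\sum_jf(A_j)=0$, contradicting (8). So no such $l$ exists.

Now take $f_S(z)=(z'Sz)|z|^{2m-2}$, with $S$ traceless and symmetric. Then (9) and (12) give
$$
\kappa_{2m}L_1(S)+\frac{\kappa_m^2}{2(m!)^2}L_2(S)=0,\qquad L_1(S)=\sum_jf_S(A_j),\quad L_2(S)=\Delta_m^2f_S .
$$
Thus the linear functionals $L_1$ and $L_2$ are linearly dependent. They depend only on $m$ and the autoregressive coefficients.

They are real analytic in those coefficients, because $\Sigma^{-1/2}$ is analytic and $\sum_jX_j^{\otimes l}=(I-F^{\otimes l})^{-1}X_0^{\otimes l}$. The stationarity region is open, and it is connected through the scaling $\Phi_i\mapsto\lambda^i\Phi_i$, $0\le\lambda\le1$. It therefore suffices to find one point where $L_1$ and $L_2$ are independent. Their Gram determinant then vanishes only on a null set, and we take the union of these sets over odd $m$.

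Choose $(\Phi_1,\dots,\Phi_d)=(\frac12,0,\dots,0)$. Up to an orthogonal map,
$$
z_t=\big(e_{t-1},\dots,e_{t-d+1},\tfrac{\sqrt3}{2}y_{t-d}\big)'.
$$
Each $A_j$ is then a positive multiple of a coordinate vector, and $\Delta_m=\sum_i\beta_i\partial_i^m$ with all $\beta_i>0$.

For $z'Sz=z_1z_2$ we have $L_1(S)=0$. We also have $L_2(S)>0$, because $f_S$ has nonnegative coefficients and contains $z_1^mz_2^m$ when $m$ is odd. For $z'Sz=Q(z)$ we have $L_1(S)>0$ by (8). Hence $L_1$ and $L_2$ are independent. ∎

**Proof of Corollary 3.4.** The noise is spherical and not Gaussian. Given the mixing variables, $z$ is a nondegenerate centered Gaussian vector. So $z$ has an everywhere positive density, and $z\overset d=\rho w$, where $\rho^2\sim\chi_p^2$ is independent of $w\neq0$ and $E|w|^2=1$. Therefore
$$
E[zz';|z|^2>r]=E\big[ww'\,T(r/|w|^2)\big],\qquad T(v)=E[\rho^2;\rho^2>v].
$$
The incomplete gamma function $T$ extends to a bounded analytic function on $|\arg v|<\pi/4$. Hence the left side is real analytic in $r>0$.

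Every point is now a density point. By Step 1 and Lemma 3.1, LSS is optimal at a given rate exactly when the traceless part of this matrix vanishes. By Theorem 3.3(a), that part does not vanish identically, so its zeros are isolated. Finally, $q\mapsto r$ is a homeomorphism from $(0,1)$ onto $(0,\infty)$. ∎

### S.5. Proof of Theorem 4.1

Put $\bar F(u)=\mathrm{pr}(|e|>u)$. We use the following case of Hult and Samorodnitsky (2008, Theorem 3.1). Let the $\varepsilon_j$ be i.i.d. and spherical, with $\bar F$ regularly varying of index $-\alpha<-2$, and let $\|A_j\|$ decay geometrically. Then, as $u\to\infty$,
$$
\frac{\mathrm{pr}(z/u\in\mathcal B)}{\bar F(u)}\to\sum_j\int_0^\infty\mathrm{pr}(\rho A_j\theta\in\mathcal B)\,\alpha\rho^{-\alpha-1}\,d\rho
$$
for every continuity set $\mathcal B$ bounded away from the origin.

Karamata's theorem gives $E[|z|^2;|z|>Lu]/\{u^2\bar F(u)\}\to CL^{2-\alpha}$. This is small for large $L$, so second moments converge as well. Hence
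$$
\mathrm{pr}(|z|_H>u)\sim\mu(H)\bar F(u),\qquad
\frac{E[zz';|z|_H>u]}{u^2\bar F(u)}\to\frac{\alpha}{\alpha-2}W(H).
$$

Let $\bar F(b)=\tilde q$ and $k_q=\alpha\tilde qb^2/(\alpha-2)$. The threshold for $|z|_H$ is asymptotic to $\mu(H)^{1/\alpha}b$, and $q_0=o(k_q)$. Therefore
$$
\Gamma(s_H)/k_q\to M(H):=\mu(H)^{2/\alpha-1}W(H),\qquad\mathrm{tr}\{HM(H)\}=\mu(H)^{2/\alpha}.
$$

Some finite partial sum of $\sum_jA_jA_j'$ is positive definite. Jensen's inequality then gives $\mu(H)\ge C^{-1}(\mathrm{tr}H)^{\alpha/2}$, so $H_*$ exists. The Lagrange condition is $W(H_*)\propto H_*^{-1}$, whence $M(H_*)=\mu_*^{2/\alpha}H_*^{-1}/p$. By Lemma 3.1 and the arithmetic–geometric mean inequality,
$$
\{\det\Gamma(s_{H_*})\}^{1/p}\le(\det\Gamma^*)^{1/p}\le\frac{\mathrm{tr}(H_*\Gamma^*)}p\le\frac{\mathrm{tr}\{H_*\Gamma(s_{H_*})\}}p .
$$
Both ends are asymptotic to $k_q\mu_*^{2/\alpha}/p$. This proves the formula in (6) and the claim about $H_*$.

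For strictness, the same inequality and Hölder's inequality give
$$
p\{\det W(I)\}^{1/p}\le\mathrm{tr}\{H_*W(I)\}\le\mu(I)^{1-2/\alpha}\mu_*^{2/\alpha}.
$$
Equality in the first requires $W(I)\propto H_*^{-1}$. Equality in the second requires a constant $\beta$ with $|A_j\theta|_{H_*}^2=\beta|A_j\theta|^2$ almost surely for all $j$. The latter gives $\mathrm{tr}H_*=\beta p$ and $\mathrm{tr}\{H_*W(I)\}=\beta\,\mathrm{tr}W(I)$.

If both hold, then $\mathrm{tr}H_*\cdot\mathrm{tr}H_*^{-1}=p^2$, so $H_*=I$ and $W(I)\propto I$. Since $Q$ is traceless, this contradicts (8) with exponent $\alpha-2$. ∎

### S.6. Proofs of Theorem 4.2 and Example 1

**Part (a).** Put $\tau=\mathrm{tr}\,\Gamma^*/p\le1$. By Lemma 3.1, $\mathrm{tr}\,\Gamma(s_I)\ge p\tau$. Also $\Gamma(s_I)\succeq q_0I$. Hence
$$
\det\Gamma(s_I)\ge q_0^{p-1}\tau\ge q_0^{p-1}\tau^p\ge q_0^{p-1}\det\Gamma^*.
$$

**Part (b): the noise.** The $A_j$ do not depend on the noise law. Choose a unit vector $v_1$ and $\delta\in(0,1)$ with $|A_Jv_1|\le(1-\delta)^2|A_0v_1|$. Extend $v_1$ to an orthonormal basis $v_1,\dots,v_K$. Choose $L\ge4$ with $2\|A_0\|L^{-1/2}\le(1-\delta)^2|A_0v_1|$.

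Put $\pi_1=4q$ and $\pi_i=Lq$ for $i\ge2$. Let $\zeta_i$ equal $\pm\pi_i^{-1/2}$ with probability $\pi_i/2$ each, and zero otherwise. Let $U$ be uniform on $[-\sqrt3,\sqrt3]^K$. With all these variables independent, set
$$
e=2^{-1/2}\Big(U+\sum_i\zeta_iv_i\Big).
$$
Then $z=\sum_{j,i}w_{ji}+w^\circ$, where $w_{ji}=2^{-1/2}\zeta_{ji}A_jv_i$ and $|w^\circ|\le C$. All the summands are independent and symmetric.

**The information of LSS.** Put $h=|A_0v_1|(8q)^{-1/2}$. When $\zeta_{01}\ne0$ we have $|w_{01}|=h$. Symmetry of the remaining sum gives $\mathrm{pr}(|z|\ge h)\ge2q>\tilde q$. So the threshold part of LSS selects only points with $|z|>h$.

Let $\mathcal E$ be the event that $\zeta_{j1}\ne0$ for some $j<J$. Let $u$ be a unit vector orthogonal to $A_0v_1,\dots,A_{J-1}v_1$. Then $u'z$ is independent of $\mathcal E$, so $E[(u'z)^2;\mathcal E]\le4Jq$.

Put $Y=\sum_{j,i}|w_{ji}|$, so that $EY=O(\sqrt q)$. For small $q$, on $\{|z|>h\}\setminus\mathcal E$ we have
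$$
Y\ge|z|-C\ge(1-\delta)|z|,\qquad \max_{j,i}|w_{ji}|\le(1-\delta)^2h\le(1-\delta)Y.
$$
On that event, therefore,
$$
\delta(1-\delta)^2|z|^2\le Y^2-\sum_{j,i}|w_{ji}|^2=\sum_{(j,i)\ne(j',i')}|w_{ji}||w_{j'i'}|.
$$
By independence, the last sum has expectation at most $(EY)^2=O(q)$. Thus $u'\Gamma(s_I)u=O(q)$, uniformly over unit vectors in a subspace of dimension at least $p-J$. Since $\Gamma(s_I)\preceq I$, we get $\det\Gamma(s_I)=O(q^{p-J})$.

**The optimal information.** The vectors $A_jv_i$ with $j<d$ span $\mathbb R^p$. So there is $\eta\in(0,1]$, independent of $q$, such that each unit $u$ has $(u'A_jv_i)^2\ge2L\eta$ for some such pair. Symmetry gives $\mathrm{pr}\{(u'z)^2\ge\eta/q\}\ge2q$.

Put $\beta=(1-c)\eta/p$ and $s=\max\{q_0,\beta1_{\{|z|^2\ge\eta/q\}}\}$. Markov's inequality gives $Es\le q$, and $\Gamma(s)\succeq2\beta\eta I$. Increasing $s$ until its mean is $q$ shows that $\det\Gamma^*\ge(2\beta\eta)^p$. This proves the bound in (b).

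**The generic value of $J$.** The matrix $G_j$ is the covariance of the linear projection of $e_{t-1-j}$ on $x_t$. Take $\Phi_{d-1}=I/2$ and the other coefficients zero. Then $e_{t-1}=y_{t-1}-y_{t-d}/2$ is linear in $x_t$, whereas $e_{t-2}=y_{t-2}-y_{t-d-1}/2$ is not. So $G_0=I\ne G_1$. As $G_0-G_1$ is rational in the coefficients, it vanishes only on a null set. ∎

**Example 1.** Here $\Psi_j=(j+1)2^{-j}$ and the lag-one correlation is $4/5$. The leverage of $x=(x_1,x_2)'$ is thus proportional to
$$
\Lambda(x)=5(x_1-x_2)^2+2x_1x_2 .
$$
The support of $x_t$ is the compact set $\{\sum_ju_jX_j:|u_j|\le1\}$. By the Cauchy–Schwarz inequality, a maximizer $\bar x$ of $\Lambda$ on this set also maximizes $x\mapsto\bar x'\Sigma^{-1}x$.

Now $\bar x'\Sigma^{-1}X_j=(a+bj)2^{-j}$ for some $(a,b)\ne0$, and $u_j$ must be the sign of this number when it is nonzero. It vanishes for at most one $j$, and there $u_j=\pm1$ by strict convexity. Hence $(u_j)$ changes sign at most once. It follows that $\bar x=\pm(\nu_k,\nu_{k-1})'$ for some $k\ge0$, where
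$$
\nu_k=\sum_{j\ge k}\Psi_j-\sum_{j<k}\Psi_j=(k+2)2^{2-k}-4 .
$$
For $k=0,\dots,4$, the values of $\Lambda$ are $32,\ 36,\ 20,\ 11.25,\ 12.5$. For $k\ge5$ they are below $34$, since $|\nu_k-\nu_{k-1}|\le5/8$ and $|\nu_k|\le4$.

The only maximizers are therefore $\pm(2,4)'$. For $c=0$ this gives $q^{-1}\Gamma(s_{\Sigma^{-1}})\to(2,4)'(2,4)$, which is singular. Bernoulli sampling has $q^{-1}\Gamma=\Sigma$. ∎

### S.7. Proof of Theorem 5.1

Put $D_t=(\det V_t)^{1/p}$, $D^*=(\det\Gamma^*)^{1/p}$, $\lambda_t=R_{t-1}/\sqrt t$ and $\delta_t=(1-b_t)(a_t-\tilde q)$. Let $r^*>0$ be the threshold of $s^*$, and set
$$
w_t=x_t'(\Gamma^*)^{-1}x_t-r^*,\qquad\sigma_t=1_{\{w_t>0\}},\qquad a_t^*=b_t+(1-b_t)\sigma_t.
$$
The process $(x_t,e_t,b_t)$ is stationary and ergodic, with $Ea_t^*=q$ and $E[a_t^*x_tx_t']=\Gamma^*$. Steps 1–4 hold almost surely.

**Step 1: the sampling rate.** The matrix determinant lemma gives $D_t-D_{t-1}=a_tg_t$. Define
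$$
T_t=a_tg_t-\lambda_t\delta_t=b_tg_t+(1-b_t)\{(g_t-\lambda_t)^++\tilde q\lambda_t\}\ \ge\ \tilde qg_t\ \ge0 .
$$
Since $R_t^2\le R_{t-1}^2+2R_{t-1}\delta_t+1$, summation by parts gives $\sum_{t\le n}\lambda_t\delta_t\ge R_n^2/(2\sqrt n)-\sqrt n$. Also $D_n\le\mathrm{tr}V_n/p=O(n)$. Hence
$$
\sum_{t\le n}T_t+\frac{R_n^2}{2\sqrt n}\le D_n+\sqrt n=O(n). \tag{13}
$$
Thus $\sum_{t\le n}\delta_t\le R_n=O(n^{3/4})$, and $\limsup N/n\le q$.

**Step 2: large scores are rare.** If $D_n$ stayed bounded, so would $V_n$, because $V_n\succeq V_0$. Then $g_t\ge D_0\{(1+|x_t|^2/C)^{1/p}-1\}$, and $\sum_{t\le n}T_t$ would grow linearly, contradicting (13). So $D_n\to\infty$. Since $\sum_{t\le n}g_t=O(n)$, the set $\{t:h_t>\eta\}$ has density zero for every $\eta>0$.

**Step 3: the determinant.** Fix $\epsilon\in(0,1)$ and put $u_t=(1-b_t)\{\tilde q-(1-\epsilon)\sigma_t\}$. Then $|u_t|\le1$, $Eu_t>0$ and
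$$
T_t\ge(1-\epsilon)a_t^*g_t+\lambda_tu_t .
$$
Call $k$ *good* if, over the window $k<t\le k+m$,
$$
\sum a_t^*x_tx_t'\succeq(1-\epsilon)m\Gamma^*,\qquad\sum u_t\ge0,\qquad\max h_t\le\epsilon/m .
$$
Choose $m$ so that the first two conditions hold together with probability at least $1-\epsilon$. By the ergodic theorem and Step 2, the good $k$ have lower density at least $1-\epsilon$.

We always have $V_t\preceq(1+h_t)V_{t-1}$. In a good window, therefore, $V_{t-1}\preceq e^\epsilon V_k$, and
$$
g_t\ge\frac{D_kh_t}{p(1+h_t)}\ge\frac{e^{-2\epsilon}D_k}{p}\,x_t'V_k^{-1}x_t .
$$
The arithmetic–geometric mean inequality gives $D_k\,\mathrm{tr}(V_k^{-1}\Gamma^*)/p\ge D^*$. Moreover, $|\lambda_{t+1}-\lambda_t|\le2/\sqrt t$, because $|R_t-R_{t-1}|\le1$ and $R_t\le t$. For good $k$ it follows that
$$
\sum_{t=k+1}^{k+m}T_t\ge(1-\epsilon)^2e^{-2\epsilon}mD^*-\frac{2m^2}{\sqrt{k+1}} .
$$
For every other $k$ the sum is nonnegative. Average over $k$, use (13) and let $\epsilon\to0$. This gives $\liminf D_n/n\ge D^*$.

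**Step 4: agreement with the optimal sampler.** Step 3 implies $\liminf\mathrm{tr}\{(\Gamma^*)^{-1}V_n\}/n\ge p$. Together with Step 1,
$$
\liminf\frac1n\sum_{t\le n}a_tw_t\ge p-r^*q=\lim\frac1n\sum_{t\le n}a_t^*w_t .
$$
Since $(a_t^*-a_t)w_t=|a_t^*-a_t||w_t|$, the averages of $|a_t^*-a_t||w_t|$ tend to zero. For every $L>0$,
$$
|a_t-a_t^*|(1+|x_t|^2)\le L|a_t-a_t^*||w_t|+(1+|x_t|^2)1_{\{1+|x_t|^2>L|w_t|\}} .
$$
Apply the ergodic theorem and let $L\to\infty$, noting that $w_t\ne0$ almost surely. We obtain
$$
\frac1n\sum_{t\le n}|a_t-a_t^*|(1+|x_t|^2)\to0. \tag{14}
$$
Hence $N/n\to q$ and $V_n/n\to\Gamma^*$.

**Step 5: asymptotic normality.** The averages in (14) are dominated by ergodic averages that converge in $L^1$, so (14) also holds in $L^1$. Both $a_t$ and $a_t^*$ are measurable with respect to $\mathcal F_t\vee\sigma(b_s:s\le t)$. Orthogonality of martingale differences gives
$$
E\Big|n^{-1/2}\sum_{t\le n}(a_t-a_t^*)\,\mathrm{vec}(x_te_t')\Big|^2=\frac{\mathrm{tr}\,\Omega}{n}\sum_{t\le n}E\big[|a_t-a_t^*||x_t|^2\big]\to0 .
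$$
The vectors $a_t^*\mathrm{vec}(x_te_t')$ are stationary, ergodic, square-integrable martingale differences with covariance $\Omega\otimes\Gamma^*$. Their normalized sums therefore converge to $\mathcal N(0,\Omega\otimes\Gamma^*)$ (Billingsley, 1961). The result follows from
$$
\widehat B_n-B=V_n^{-1}\Big(\sum_{t\le n}a_tx_te_t'-V_0B\Big)
$$
and Slutsky's lemma. ∎
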